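\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\un}{\mathsf u}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title[Hitting times on a percolation cluster]{Gaussian fluctuations of the mean starting hitting time on the supercritical percolation cluster of a torus}
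\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study simple random walk on the largest cluster of bond percolation on $(\Z/L\Z)^d$, for fixed $d\ge2$ and fixed $p_c<p<1$. We prove a Central Limit Theorem (CLT) for its mean starting hitting time, also known as Kemeny's constant. The fluctuations have order $L^{d/2}$ for $d\ge3$ and order $L\log L$ for $d=2$. We also determine the expectation up to an error $O(L^\eps)$, for every $\eps>0$, in terms of constants of the infinite cluster. For $d\ge3$ it consists of a bulk term, proportional to $L^d$, and a finite-size term, proportional to $L^2$. The latter can be omitted from the CLT if and only if $d\ge5$.
\end{abstract}
\maketitle

\section{Introduction}
Averaging over a random walk produces graph parameters such as expected hitting times. If the graph is random, these parameters still vary from sample to sample. Their fluctuations have mostly been studied on mean-field graphs. In this paper we determine them, for one of the most basic parameters, in the standard finite-dimensional model of a disordered medium.

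For simple random walk on a finite connected graph, let $\pi$ be the invariant distribution and $H_{ij}$ the expected number of steps from $i$ to $j$, with $H_{ii}=0$. The \emph{mean starting hitting time}, or \emph{Kemeny's constant}, is
\begin{equation}\label{eq:spectral}
H=\sum_j\pi_jH_{ij}=\sum_{k\ge2}\frac1{1-\lambda_k},
\end{equation}
where $1=\lambda_1>\lambda_2\ge\cdots$ are the eigenvalues of the walk \cite{Lov}. In particular it does not depend on $i$.

For Erd\H os--R\'enyi graphs of large degree, L\"owe and Torres \cite{LTo} proved a law of large numbers for $H$ predicted in \cite{SRb}. L\"owe and Terveer \cite{LTe} obtained a CLT, which is our starting point. They expand \eqref{eq:spectral} in powers of the $\lambda_k$ and keep the quadratic term. Further results on hitting and meeting times in that model can be found in \cite{Syl,OS,KPT,vBK}.

In finite dimensions no term of this expansion dominates, because the eigenvalues accumulate at the pole in \eqref{eq:spectral}. The pole also distinguishes $H$ from the eigenvalue statistics of spatial random graphs considered in \cite{HNO}. Without disorder, Fourier analysis gives precise expansions of $H$ on a torus, going back to Montroll \cite{Mon}. For percolation clusters there are resistance estimates \cite{Abe} and local limit theorems \cite{BH,DG}. We know of no earlier result on the fluctuations of $H$ in this model.

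Fix $d\ge2$ and $p_c(\Z^d)<p<1$. Declare the edges of $\T=(\Z/L\Z)^d$ open independently with probability $p$. Let $\cC$ be the open cluster with the most vertices and $H_L$ its mean starting hitting time. In case of a tie put $\cC=\emptyset$ and $H_L=0$.

Let $\cC_\infty$ be the infinite cluster in $\Z^d$. The continuous-time walk that crosses each edge of $\cC_\infty$ at rate one scales to a Brownian motion with covariance $2Dt\,\mathrm{Id}$, where $D>0$. We put
\[
\theta=\P(0\in\cC_\infty),\qquad \bar w=\E[\deg(0);\,0\in\cC_\infty],\qquad \bar a=\theta D,
\]
so that $\bar a$ is the effective conductivity. For $d\ge3$ define
\[
\mathfrak m_d=\frac1{4\pi}\int_0^\infty\bigl(\vartheta(u)^d-1-u^{-d/2}\bigr)\,du,
\qquad \vartheta(u)=\sum_{j\in\Z}e^{-\pi j^2u}.
\]
Finally, let $\ell=\log L$ if $d=2$ and $\ell=1$ if $d\ge3$.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $p_c(\Z^d)<p<1$. There are constants $\kappa\in\R$ and $\sigma>0$, depending only on $d$ and $p$, such that with
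\[
\mu_L=\begin{cases}
\dfrac{\bar w}{2\pi\bar a}\,L^2\log L+\kappa L^2,& d=2,\\[3mm]
\kappa L^d+\dfrac{\bar w}{\bar a}\,\mathfrak m_d\,L^2,& d\ge3,
\end{cases}
\]
we have
\[
\frac{H_L-\mu_L}{\sigma\,\ell\,L^{d/2}}\Longrightarrow\mathcal N(0,1)\qquad\text{as }L\to\infty.
\]
For $d\ge3$, $\kappa=\E[\deg(0)R(0\leftrightarrow\infty);\,0\in\cC_\infty]$, where $R(0\leftrightarrow\infty)$ is the effective resistance from $0$ to infinity in $\cC_\infty$.
\end{theorem}

Formulas for $\sigma$, and for $\kappa$ when $d=2$, appear in the proofs. We deduce Theorem \ref{thm:main} from three sharper statements.

\begin{theorem}\label{thm:sharp}
Under the same assumptions, and with $N\sim\mathcal N(0,1)$:
\begin{enumerate}
\item[(a)] $\E H_L=\mu_L+O(L^\eps)$ for every $\eps>0$;
\item[(b)] $\Var H_L=(\sigma^2+o(1))\,\ell^2L^d$;
\item[(c)] $\sup_z\bigl|\P\bigl(H_L-\E H_L\le z\sqrt{\Var H_L}\bigr)-\P(N\le z)\bigr|=O(\ell L^{-d/2})$.
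\end{enumerate}
\end{theorem}

Thus dimension two is critical for the size of the fluctuations. Dimension four is critical for their centering.

\begin{cor}\label{cor:dim}
Let $d\ge3$ and $p_c(\Z^d)<p<1$. Then $L^{-d/2}(H_L-\kappa L^d)$ tends to $-\infty$ in probability if $d=3$. It converges in distribution to $\mathcal N(\bar w\mathfrak m_4/\bar a,\sigma^2)$, where $\mathfrak m_4<0$, if $d=4$, and to $\mathcal N(0,\sigma^2)$ if $d\ge5$.
\end{cor}

We rely on two deep results about $\cC_\infty$: the regularity theory of Armstrong and Dario \cite{AD} and the quantitative local limit theorem of Dario and Gu \cite{DG}. Part (c) combines Green's function estimates with a normal approximation in terms of first and second differences, in the spirit of Chatterjee \cite{Cha}. Gloria and Nolen \cite{GN} used this strategy for the effective conductance of uniformly elliptic networks; see also Rossignol \cite{Ros}.

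Part (a) needs a further idea. The relative error $t^{-1/2+\eps}$ in \cite{DG} determines $\E H_L$ only up to $O(L^{1+\eps})$, which exceeds the standard deviation when $d=2$. We show that averaging over the environment doubles the exponent. The reason is that the averaged characteristic function of the walk is multiplicative in time up to a covariance, and this covariance is quadratic in the error of \cite{DG}. For uniformly elliptic media, gains from averaging have been obtained by other methods \cite{Bou,Due}.

Section 2 expresses $H_L$ through electrical energies, and Section 3 estimates them. Section 4 describes the effect of opening one or two edges. Section 5 contains the heat kernel estimates. We compute the centering in Section 6 and the variance in Section 7, and finish the proofs in Section 8. The appendix contains the proof of an auxiliary lemma on percolation.

\section{Decomposition of the hitting time}
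Throughout, $L$ is large and $n=L^d$. In $\Z^d$ or $\T$, let $|x|$ be the Euclidean distance from $x$ to $0$, let $\br x=1+|x|$, and let $B_r(x)$ be the lattice cube of radius $r$ about $x$. Each edge $e$ is given an orientation $(e^-,e^+)$. When used as a position, $e$ stands for $e^-$. Put
\[
\chi_x=\1_{\{x\in\cC\}},\quad w_x=\chi_x\deg(x),\quad V=\sum_xw_x,\quad \pi=\frac wV,\quad \un=\frac{\chi}{|\cC|}.
\]
On $\Z^d$ we define $\chi$ and $w$ in the same way from $\cC_\infty$. All quantities attached to $\cC$ are set to zero if $\cC=\emptyset$.

Let $\cL h(x)=\sum_y(h(x)-h(y))$, summed over the neighbours of $x$ in $\cC$. For functions $\mu,\nu$ on $\cC$ with sum zero, set
\[
\cE(\mu,\nu)=\sum_x\mu(x)\,(\cL^{-1}\nu)(x),\qquad \cE(\mu)=\cE(\mu,\mu).
\]
Then $\cE(\mu)$ is the Dirichlet energy of $\cL^{-1}\mu$. By Thomson's principle it is also the least energy of a flow with divergence $\mu$. See \cite{LP} for this and the other facts on networks that we use.

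\begin{prop}
For every probability measure $\nu$ on $\cC$,
\begin{equation}\label{eq:axis}
H_L=\sum_xw_x\,\cE(\delta_x-\pi)=\sum_xw_x\,\cE(\delta_x-\nu)-V\cE(\pi-\nu).
\end{equation}
\end{prop}
\begin{proof}
The commute time identity is $H_{xy}+H_{yx}=V\cE(\delta_x-\delta_y)$. Hence $H_L=\frac V2\sum_{x,y}\pi_x\pi_y\cE(\delta_x-\delta_y)$. Both formulas follow by expanding the quadratic form around $\pi$.
\end{proof}

The letters $\eps$ and $K$ denote arbitrarily small and arbitrarily large positive exponents. Constants may depend on $d,p,\eps,K$, except that in an exponent $C\eps$ the constant depends only on $d$. For a random variable $X$ and a deterministic $a>0$ we write
\[
X=\cO(a)\quad\text{if}\quad \|X\|_{L^q(\P)}\le C_q\,a\ \text{ for every }q<\infty,
\]
uniformly in $L$ and in all positions and times involved. We use the following rules freely.
\begin{itemize}
\item Such bounds can be added, integrated and multiplied.
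\item If $X=\cO(1)$, then $\1_{\{|X|\ge r\}}=\cO(r^{-K})$.
\item The maximum of $L^{O(1)}$ variables that are $\cO(a)$ is $\cO(L^\eps a)$.
\item Since $0<p<1$, a bound remains true when one or two given edges are forced to be open or closed.
\end{itemize}
An event is \emph{negligible} if its probability is $O(L^{-K})$ for every $K$. The torus quantities that we estimate are bounded by a power of $L$. A negligible event therefore contributes $\cO(L^{-K})$ and may be discarded.

Let $[x]$ be the vertex of $\cC$ nearest to $x$, with ties broken by a fixed translation invariant rule. For every lattice edge $e$, open or not, let $\Lambda_e$ be a shortest open path from $[e^-]$ to $[e^+]$, and let $|\Lambda_e|$ be its length. A \emph{coupling at $z$} is a coupling of the configurations on $\T$ and $\Z^d$ in which they agree on $B_{L/3}(z)$.

\begin{lem}\label{lem:geo}
\leavevmode
\begin{enumerate}
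\item[(a)] Outside a negligible event, $\cC$ is the only cluster with more than $\sqrt L$ vertices, and in a coupling at $z$ we have $\cC\cap B_{L/4}(z)=\cC_\infty\cap B_{L/4}(z)$.
\item[(b)] $|x-[x]|$ and $|\Lambda_e|$ are $\cO(1)$. So is the size of the cluster of $x$, multiplied by $1-\chi_x$.
\item[(c)] On $\T$ and on $\Z^d$, for deterministic summable $(c_x)$, the sums $\sum c_x(\chi_x-\theta)$ and $\sum c_x(w_x-\bar w)$ are $\cO\bigl((\sum|c_x|^2)^{1/2}\bigr)$.
\item[(d)] $\Cov(w_x,\chi_y)=O(\br{x-y}^{-K})$.
\end{enumerate}
\end{lem}

The proof is in the appendix. As consequences, $\E\chi_0=\theta+O(L^{-K})$, $\E w_0=\bar w+O(L^{-K})$, and
\begin{equation}\label{eq:vol}
V=\bar wn+\cO(\sqrt n),\quad |\cC|=\theta n+\cO(\sqrt n),\quad \frac1{|\cC|}=\frac1{\theta n}+\cO(n^{-3/2}).
\end{equation}
In particular $1/V$ and $\pi_x$ are $\cO(1/n)$.

\section{Estimating the energies}
For any lattice edge $e$ put $b_e=\delta_{[e^+]}-\delta_{[e^-]}$ and $\nabla h(e)=h([e^+])-h([e^-])$. We will need the quantities
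\begin{align*}
\Gamma_x&=\cE(\delta_{[x]}-\pi),& Y(e,f)&=\cE(b_e,b_f),\\
g_e(x)&=\cE(\delta_{[x]}-\pi,b_e),& M(e,f)&=\sum_xw_x\,g_e(x)g_f(x).
\end{align*}
Their decay comes from the following result, in which
\[
\osc_r(h)=\inf_c\Bigl(r^{-d}\sum_{x\in\cC_\infty\cap B_r(0)}|h(x)-c|^2\Bigr)^{1/2}.
\]

\begin{theorem}[{\cite[Theorem 2]{AD}, cases $k=0,1$}]\label{thm:AD}
\leavevmode
\begin{enumerate}
\item[(a)] There is a random $\mathcal X\ge1$ with $\mathcal X=\cO(1)$ such that $\osc_r(h)\le C(r/R)\osc_R(h)$ whenever $\mathcal X\le r\le R$ and $h$ is harmonic in $\cC_\infty\cap B_R(0)$.
\item[(b)] Almost surely there is a harmonic map $\Phi:\cC_\infty\to\R^d$ with $\osc_R(\Phi-\mathrm{id})=o(R)$.
\end{enumerate}
\end{theorem}

Let $e$ be an edge of $\T$, translated so that $e^-=0$, and use a coupling at $0$. Apply (a) with $r=\max(\mathcal X,|[e^-]|,|[e^+]|)$ and note that $|\nabla h(e)|\le2r^{d/2}\osc_r(h)$. This gives $X_e=\cO(1)$ such that
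\begin{equation}\label{eq:lip}
|\nabla h(e)|\le X_eR^{-1}\osc_R(h)
\end{equation}
whenever $X_e\le R\le L/4$ and $h$ is harmonic in $\cC\cap B_R(e)$. On the negligible event of Lemma \ref{lem:geo}(a) we take $X_e=L$.

Part (b) of the next proposition is a torus version of gradient bounds known on $\cC_\infty$; compare \cite{Dar}. Deducing such bounds from Lipschitz regularity is standard in homogenization and goes back to Avellaneda and Lin \cite{AL}.

\begin{prop}\label{prop:energy}
\leavevmode
\begin{enumerate}
\item[(a)] $\Gamma_x=\cO(\ell)$ and $\cE(\pi-\un)=\cO(L^\eps/n)$.
\item[(b)] $Y(e,f)=\cO(\br{e-f}^{-d})$.
\item[(c)] $g_e(x)=\cO(\br{x-e}^{1-d})$ and $M(e,f)=\cO(\ell\br{e-f}^{2-d})$.
\end{enumerate}
\end{prop}

\begin{proof}
By Lemma \ref{lem:geo}(b), $\1_{\{f\in\Lambda_e\}}=\cO(\br{e-f}^{-K})$. Therefore
\[
W_f:=\sum_{e:\,f\in\Lambda_e}|\Lambda_e|=\cO(1),\qquad W'_e:=\sum_{f\in\Lambda_e}W_f=\cO(1).
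\]

(a) Given a flow $J$ on the full torus, send the amount $J(e)$ along $\Lambda_e$ for each $e$. The result is a flow in $\cC$ whose divergence is the image of that of $J$ under $[\,\cdot\,]$. By Cauchy--Schwarz its energy is at most
\begin{equation}\label{eq:reroute}
\sum_f\Bigl(\sum_{e:\,f\in\Lambda_e}|J(e)|\Bigr)^2\le\sum_eW'_e\,J(e)^2.
\end{equation}
On the full torus the least energy of a flow with divergence $\mu$ is
\[
\frac1n\sum_{\xi\ne0}\frac{|\hat\mu(\xi)|^2}{2\sum_i(1-\cos\xi_i)}\le C\ell\max_{\xi\neq0}|\hat\mu(\xi)|^2,
\]
where $\hat\mu(\xi)=\sum_x\mu(x)e^{i\xi\cdot x}$ and $\xi$ runs over the dual torus.

For $\mu=\delta_x-\delta_y$ the optimal flow is deterministic, so \eqref{eq:reroute} gives $\cE(\delta_{[x]}-\delta_{[y]})=\cO(\ell)$. Averaging over $y$ with weights $\pi_y$ and using convexity, we get $\Gamma_x=\cO(\ell)$. For $\mu=\pi-\un$, Lemma \ref{lem:geo}(c) gives $\hat\mu(\xi)=\cO(n^{-1/2})$ for each $\xi\ne0$. Since $\max_eW'_e=\cO(L^\eps)$, the second claim follows from \eqref{eq:reroute} as well.

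(b) We always have $|Y(e,f)|\le(|\Lambda_e||\Lambda_f|)^{1/2}=\cO(1)$. So we may assume that $R=|e-f|/(10\sqrt d)$ is at least $1$. The cubes $B_{2R}(e)$ and $B_{2R}(f)$ are disjoint. Discarding an event of probability $O(R^{-K})$, we may also assume that $X_e\le R$, that $\Lambda_{e'}\subset B_{2R}(e)$ for all lattice edges $e'\subset B_R(e)$, and that the same holds at $f$. Let $E_e$ be the set of edges of $\cC$ in $B_{2R}(e)$.

Let $h$ be harmonic in $\cC\cap B_R(e)$ and put $q=2d/(d+2)\in[1,2)$. Use \eqref{eq:lip}, and then the Sobolev--Poincar\'e inequality of the full lattice cube for the function $h([\,\cdot\,])$:
\begin{align*}
|\nabla h(e)|&\le CX_e\Bigl(R^{-d}\sum_{e'\subset B_R(e)}|\nabla h(e')|^q\Bigr)^{1/q}\\
&\le CX_e\Bigl(R^{-d}\sum_{e'\in E_e}W_{e'}|\nabla h(e')|^q\Bigr)^{1/q}.
\end{align*}
The average of $W_{e'}^{2/(2-q)}$ over $B_{2R}(e)$ is $\cO(1)$. So H\"older's inequality gives $Z_e=\cO(1)$, not depending on $h$, with
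\begin{equation}\label{eq:mv}
|\nabla h(e)|^2\le Z_eR^{-d}\sum_{e'\in E_e}|\nabla h(e')|^2.
\end{equation}
The same holds at $f$.

For real numbers $(c_{e'})_{e'\in E_e}$, the function $h=\cL^{-1}\sum c_{e'}b_{e'}$ is harmonic in $\cC\cap B_R(f)$. Its energy is at most $\sum c_{e'}^2$ by Thomson's principle. Hence \eqref{eq:mv} at $f$ gives $(\sum c_{e'}Y(e',f))^2\le Z_fR^{-d}\sum c_{e'}^2$. As the coefficients are arbitrary,
\[
\sum_{e'\in E_e}Y(e',f)^2\le Z_fR^{-d}.
\]
Now \eqref{eq:mv} for $h=\cL^{-1}b_f$ yields $Y(e,f)^2\le Z_eZ_fR^{-2d}$.

(c) Let $z$ be a vertex farthest from $e$. Join $x$ to $z$ by a lattice path along which the lattice distance from $e$ increases at each step, apart from at most $d$ steps where it stays constant. Summing (b) along this path gives $g_e(x)-g_e(z)=\cO(\br{x-e}^{1-d})$. Since $\sum_x\pi_xg_e(x)=0$, averaging over $x$ gives $g_e(z)=\cO(L^{1-d})$. This proves the first bound. The second follows from
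$\sum_x\br{x-e}^{1-d}\br{x-f}^{1-d}\le C\ell\br{e-f}^{2-d}$.
\end{proof}

\section{Opening one or two edges}
For a function $F$ of the configuration, let $\Delta_eF$ be its value with $e$ open minus its value with $e$ closed.

Start from the configuration with $e$ closed, and mark by a prime the quantities after $e$ is opened. By Lemma \ref{lem:geo}(a) we may assume that $\cC'$ is the cluster containing $\cC$. Put $\beta=w'-w$ and $|\beta|=\sum_x\beta_x$. There are three cases.
\begin{itemize}
\item The edge is \emph{inner}: both endpoints lie in $\cC$. Then $\beta=\delta_{e^+}+\delta_{e^-}$. Put $c_e=1/(1+Y(e,e))$.
\item The edge is \emph{pendant}: exactly one endpoint $u$ lies in $\cC$. Then $\beta$ is the degree function of the graph formed by $e$ and the cluster of the other endpoint. Put $c_e=0$.
\item Neither endpoint lies in $\cC$. Then $\beta=0$. Put $c_e=0$.
\end{itemize}
In all cases $|\beta|=\cO(1)$. Set $\hat x=x$ for $x\in\cC$ and $\hat x=u$ for $x\in\cC'\setminus\cC$. For $\mu,\nu$ supported on $\cC$ with sum zero,
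\begin{equation}\label{eq:SM}
\cE'(\mu,\nu)=\cE(\mu,\nu)-c_e\,\cE(\mu,b_e)\,\cE(\nu,b_e),\qquad \cE'(\delta_x-\delta_{\hat x},\mu)=0.
\end{equation}
For an inner edge this is the formula for the inverse of a rank-one perturbation. For a pendant edge it holds because the current generated by $\mu$ does not enter the attached graph.

Since $\pi'-\pi=\sum_x\beta_x(\delta_x-\pi)/V'$, Proposition \ref{prop:energy}(a) gives
\begin{equation}\label{eq:shift}
\cE'(\pi'-\pi)\le\frac{|\beta|^2}{V^2}\bigl(|\beta|+\Gamma_{e^+}+\Gamma_{e^-}\bigr)=\cO(\ell/n^2).
\end{equation}
Apply \eqref{eq:axis} on $\cC'$ with $\nu=\pi$, and insert \eqref{eq:SM} and \eqref{eq:shift}. We obtain
\begin{equation}\label{eq:first}
\Delta_eH_L=A_e+\cO(\ell/n),
\end{equation}
where
\begin{equation}\label{eq:A}
A_e=r_e+\sum_x\beta_x\Gamma_{\hat x}-c_e\bigl(M(e,e)+g_e(e^+)^2+g_e(e^-)^2\bigr)
\end{equation}
and $r_e=\sum_x\beta_x\cE'(\delta_x-\delta_{\hat x})$. The term $r_e$ vanishes unless $e$ is pendant. In that case it depends only on the attached graph, and $1\le r_e\le|\beta|^2$.

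\begin{prop}\label{prop:diff}
For edges $e\ne f$,
\[
\Delta_eH_L=\cO(\ell),\qquad \Delta_f\Delta_eH_L=\cO\bigl(\ell\br{e-f}^{2-2d}+\ell/n\bigr).
\]
\end{prop}

\begin{proof}
Proposition \ref{prop:energy} gives $A_e=\cO(\ell)$, hence the first claim. For the second it suffices, by \eqref{eq:first}, to bound $\Delta_fA_e$.

Start with both edges closed. Consider the event that an endpoint of $e$ and an endpoint of $f$ lie in one cluster other than $\cC$. Its indicator is $\cO(\br{e-f}^{-K})$, so on this event the bound $A_e=\cO(\ell)$ suffices. Otherwise, opening $f$ changes neither the case to which $e$ belongs nor the graph that $e$ attaches. It remains to follow $\Gamma_u$ for the endpoints $u\in\cC$ of $e$ and, if $e$ is inner, the quantities $c_e$, $g_e(e^\pm)$ and $M(e,e)$.

In the rest of the proof, primes, $\beta$ and $\hat x$ refer to the opening of $f$. By \eqref{eq:SM}, \eqref{eq:shift} and Cauchy--Schwarz,
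\[
\Gamma'_u=\Gamma_u-c_fg_f(u)^2+\cO(\ell/n).
\]
Let $e$ be inner. Then $|c'_e-c_e|\le Y(e,f)^2$ by \eqref{eq:SM}. For $x\in\cC'$ put
\[
\tilde g(x)=\cE'(\delta_x-\pi,b_e)=g_e(\hat x)-c_fY(e,f)g_f(\hat x).
\]
We have $\sum w_x\tilde g(x)=0$, and the maximum of $|\tilde g|$ on the support of $\beta$ is $\cO(\br{e-f}^{1-d})$. Thus $g'_e=\tilde g-\bar g$ with $\bar g=\sum\beta_x\tilde g(x)/V'=\cO(1/n)$. It follows that
\[
g'_e(e^\pm)=g_e(e^\pm)-c_fY(e,f)g_f(e^\pm)+\cO(1/n).
\]
Moreover $M'(e,e)=\sum w'_x\tilde g(x)^2-V'\bar g^2$, so
\begin{align*}
M'(e,e)-M(e,e)={}&-2c_fY(e,f)M(e,f)+c_f^2Y(e,f)^2M(f,f)\\
&+\sum_x\beta_x\tilde g(x)^2+\cO(1/n).
\end{align*}
By Proposition \ref{prop:energy}, each of these changes alters \eqref{eq:A} by $\cO(\ell\br{e-f}^{2-2d}+\ell/n)$.
\end{proof}

\section{Estimates for the heat kernel}
Let $P_t=e^{-t\cL}$ on $\cC$, and let $P^\infty_t$ be the corresponding kernel on $\cC_\infty$. Both are symmetric, and we extend them by zero off the cluster. Put
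\[
k_t(x)=(4\pi Dt)^{-d/2}e^{-|x|^2/(4Dt)},\qquad \gamma_t(\xi)=e^{-Dt|\xi|^2}.
\]
By Poisson summation, the periodization of $k_t$ is
\begin{equation}\label{eq:poisson}
k^L_t(x):=\sum_{j\in\Z^d}k_t(x+Lj)=\frac1n\sum_{\xi\in(2\pi/L)\Z^d}\gamma_t(\xi)e^{i\xi\cdot x}.
\end{equation}

Our walk is a symmetric discrete-time chain run at the times of a Poisson process of rate $2d$. The Carne--Varopoulos bound \cite[Chapter 13]{LP} and a union bound over the first $C\max(r,t)$ steps therefore give, in every configuration and for $r\ge1$,
\begin{equation}\label{eq:exit}
P_x\bigl(\text{exit from }B_r(x)\text{ by time }t\bigr)\le C(r+t)^{d+1}e^{-c\min(r,\,r^2/t)}.
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{DG}}]
For every $\eps>0$ and $x\in\Z^d$ there is a random time $\mathcal T_x=\cO(1)$ such that, if $x,y\in\cC_\infty$ and $t\ge\max(\mathcal T_x,|x-y|)$, then
\[
|P^\infty_t(x,y)-\theta^{-1}k_t(y-x)|\le Ct^{-(d+1)/2+\eps}e^{-|x-y|^2/(Ct)}.
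\]
\end{theorem}

We use \eqref{eq:exit} when $|x-y|>t$, and $\1_{\{\mathcal T_x>t\}}=\cO(t^{-K})$ otherwise. This gives, for all $x,y$ and $t\ge1$,
\begin{equation}\label{eq:DG}
P^\infty_t(x,y)=\frac{\chi_x\chi_y}\theta\,k_t(y-x)+\cO\bigl(t^{-(d+1)/2+\eps}\br{(y-x)/\sqrt t\,}^{-K}\bigr).
\end{equation}

We now show that averaging improves this estimate. Let $\P_0=\P(\,\cdot\mid0\in\cC_\infty)$, and let $\tau_y$ be the shift that moves $y$ to the origin. For $\xi\in\R^d$ define
\[
(T_tF)(\omega)=\sum_yP^\infty_t(0,y)\,e^{i\xi\cdot y}F(\tau_y\omega).
\]
By stationarity and the symmetry of $P^\infty_t$, this is a semigroup of self-adjoint contractions on $L^2(\P_0)$. With $\eta=\theta w_0/\bar w$ put
\[
\varphi_t(\xi)=\E_0[T_t1],\qquad \psi_t(\xi)=\E_0[\eta\,T_t1].
\]
These are the characteristic functions of two probability measures that are invariant under the lattice symmetries fixing $0$. In particular they are real and even. Write $\Cov_0(X,Y)=\E_0[\bar XY]-\E_0\bar X\,\E_0Y$. Self-adjointness gives
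\begin{equation}\label{eq:cov}
\begin{split}
\varphi_{t+s}-\varphi_t\varphi_s&=\Cov_0(T_t1,T_s1),\\
\psi_{t+s}-\psi_t\varphi_s&=\Cov_0(T_t\eta,T_s1).
\end{split}
\end{equation}

\begin{prop}\label{prop:char}
For $t\ge1$ and $\xi\in\R^d$,
\[
|\varphi_t(\xi)-\gamma_t(\xi)|+|\psi_t(\xi)-\gamma_t(\xi)|\le Ct^\eps\bigl(|\xi|^2+t|\xi|^4\bigr).
\]
\end{prop}

\begin{proof}
Let $F\in\{1,\eta\}$. Insert \eqref{eq:DG} into $T_tF$, and then use Lemma \ref{lem:geo}(c) to replace $\chi_yF(\tau_y\omega)$ by its mean $\theta$. For any partial derivative $\partial^j$ of order $j\le4$ in $\xi$, the two steps cost $\cO(t^{(j-1)/2+\eps/2})$ and $\cO(t^{j/2-d/4})$. Hence, on $\{0\in\cC_\infty\}$ and uniformly in $\xi$,
\begin{equation}\label{eq:TF}
\partial^j\Bigl(T_tF-\sum_yk_t(y)e^{i\xi\cdot y}\Bigr)=\cO\bigl(t^{(j-1)/2+\eps/2}\bigr).
\end{equation}
The subtracted sum is deterministic and does not affect covariances. Put $U_t=\varphi_{2t}-\varphi_t^2$ and $\tilde U_t=\psi_{2t}-\psi_t\varphi_t$. By \eqref{eq:cov} and Leibniz' rule,
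\begin{equation}\label{eq:U}
|\partial^jU_t|+|\partial^j\tilde U_t|\le Ct^{j/2-1+\eps}\qquad(j\le4).
\end{equation}
Both functions are even and vanish at $0$.

By symmetry, the second-order Taylor polynomial of $\varphi_t$ has the form $1-v_t|\xi|^2$ with $v_t\ge0$. By \eqref{eq:TF}, $v_t/t\to D$. The quadratic term of $U_t$ is $(2v_t-v_{2t})|\xi|^2$, so \eqref{eq:U} gives $|2v_t-v_{2t}|\le Ct^\eps$. Summing the increments of $v_s/s$ over $s=t,2t,4t,\dots$, we get
\begin{equation}\label{eq:vt}
|v_t-Dt|\le Ct^\eps.
\end{equation}

Next, both $U_t(\xi)$ and $e^{-v_{2t}|\xi|^2}-e^{-2v_t|\xi|^2}$ equal
\[
(2v_t-v_{2t})|\xi|^2+O(t^{1+\eps}|\xi|^4).
\]
For the first this is Taylor's formula with \eqref{eq:U}. For the second it is the mean value theorem. So $\rho_t=|\varphi_t(\xi)-e^{-v_t|\xi|^2}|$ satisfies
\[
\rho_{2t}\le2\rho_t+Ct^{1+\eps}|\xi|^4.
\]
For $t\in[1,2]$ the fourth moments of the walk are bounded, so $\rho_t\le C|\xi|^4$. Iteration gives $\rho_t\le Ct^{1+\eps}|\xi|^4$ for all $t\ge1$. With \eqref{eq:vt} this proves the claim for $\varphi_t$.

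Finally, \eqref{eq:U} with $j=2$ gives $|\psi_{2t}-\varphi_{2t}|\le|\psi_t-\varphi_t|+Ct^\eps|\xi|^2$. Iterating from $t\in[1,2]$ yields $|\psi_t-\varphi_t|\le Ct^\eps|\xi|^2$.
\end{proof}

We return to the torus. Fix a small $\eps$ and put
\[
t_0=L^{2-\eps},\qquad t_1=L^{2+\eps}.
\]
In a coupling at $x$, the two walks agree until they leave $B_{L/4}(x)$. By \eqref{eq:exit} and Lemma \ref{lem:geo}(a),
\begin{equation}\label{eq:short}
P_t(x,y)=P^\infty_t(x,y)+\cO(L^{-K})\qquad\bigl(t\le4t_0,\ y\in B_{L/4}(x)\bigr).
\end{equation}
For these times both kernels give mass $O(L^{-K})$ to the complement of the cube.

\begin{lem}\label{lem:torus}
We have
\[
P_t(x,y)-\frac{\chi_x\chi_y}\theta\,k^L_t(y-x)=
\begin{cases}\cO(t^{-(d+1)/2+\eps}),&1\le t\le4t_0,\\ \cO(L^{-d-1+C\eps}),&t_0\le t\le t_1,\end{cases}
\]
and $\int_{t_1}^\infty\bigl|P_t(x,y)-\chi_x\chi_y/|\cC|\bigr|\,dt=\cO(L^{-K})$.
\end{lem}

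\begin{proof}
The first bound follows from \eqref{eq:DG} and \eqref{eq:short}. For the second, write $t=ms$ with $s\in[t_0,2t_0]$ and an integer $m\le L^{2\eps}$. Put
\[
\rho_j=\max_{x,y\in\cC}|P_{js}(x,y)-\theta^{-1}k^L_{js}(y-x)|.
\]
The first bound gives $\rho_1=\cO(L^{-d-1+C\eps})$. In $P_{(j+1)s}(x,y)=\sum_zP_s(x,z)P_{js}(z,y)$ we make three successive replacements.
\begin{itemize}
\item Replacing $P_{js}(z,y)$ by $\theta^{-1}k^L_{js}(y-z)$ costs at most $\rho_j$.
\item Replacing $P_s(x,z)$ by $\theta^{-1}\chi_zk^L_s(z-x)$ costs at most $C\rho_1$.
\item Replacing $\chi_z$ by $\theta$ costs $\cO(n^{1/2}s^{-d})=\cO(L^{-d-1+C\eps})$, by Lemma \ref{lem:geo}(c).
\end{itemize}
By \eqref{eq:poisson} the remaining sum is $\theta^{-1}k^L_{(j+1)s}(y-x)+O(L^{-K})$. Hence $\rho_{j+1}\le\rho_j+\cO(L^{-d-1+C\eps})$, uniformly in $j$, and the second bound follows.

At $t=L^2$ we find that, outside a negligible event, $P_t\ge c/n$ on $\cC\times\cC$ and $|\cC|\ge\theta n/2$. Doeblin's argument then gives $|P_t(x,y)-1/|\cC||\le Ce^{-ct/L^2}$ for $x,y\in\cC$ and all $t$. On the negligible event the integral is at most the inverse spectral gap of $\cL$, which is at most $n^2$.
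\end{proof}

\section{Computing the centering}
\begin{prop}\label{prop:return}
For $t_0\le t\le t_1$,
\[
\E[w_0P_{2t}(0,0)]=\frac{\bar w}\theta\,k^L_{2t}(0)+O(L^{-d-2+C\eps}).
\]
\end{prop}

\begin{proof}
For $\xi\in(2\pi/L)\Z^d$, define $T^L_t$, $\varphi^L_t$ and $\psi^L_t$ as in Section 5, with $\T$ and $\cC$ in place of $\Z^d$ and $\cC_\infty$. The identities \eqref{eq:cov} remain true. By Lemmas \ref{lem:torus} and \ref{lem:geo}(c), $T^L_t1$ and $T^L_t\eta$ differ from a deterministic number by $\cO(L^{-1+C\eps})$ for times in $[t_0,t_1]$. For such times the covariances in \eqref{eq:cov} are therefore $O(L^{-2+C\eps})$.

Let $|\xi|\le L^{-1+\eps}$, and write $t=ms$ as in the last proof. By \eqref{eq:short} and Proposition \ref{prop:char}, both $\varphi^L_s$ and $\psi^L_s$ equal $\gamma_s+O(L^{-2+C\eps})$. Since $|\varphi_s^L|\le1$, \eqref{eq:cov} gives
\[
|\psi^L_{(j+1)s}-\gamma_{(j+1)s}|\le|\psi^L_{js}-\gamma_{js}|+O(L^{-2+C\eps})\qquad(1\le j<m).
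\]
Thus $\psi^L_t(\xi)=\gamma_t(\xi)+O(L^{-2+C\eps})$. There are $O(L^{d\eps})$ such frequencies, and the sum of $\gamma_t$ over all the others is $O(L^{-K})$. By \eqref{eq:poisson},
\begin{equation}\label{eq:lin}
\begin{split}
\sum_yk^L_t(y)\,\E[w_0P_t(0,y)]&=\frac{\bar w}n\sum_\xi\gamma_t(\xi)\psi^L_t(\xi)+O(L^{-K})\\
&=\bar w\,k^L_{2t}(0)+O(L^{-d-2+C\eps}).
\end{split}
\end{equation}
Also, by Lemma \ref{lem:geo}(d) and \eqref{eq:poisson},
\begin{equation}\label{eq:quad}
\sum_yk^L_t(y)^2\,\E[w_0\chi_y]=\bar w\,\theta\,k^L_{2t}(0)+O(L^{-2d+C\eps}).
\end{equation}
Since $P_{2t}(0,0)=\sum_yP_t(0,y)^2$, on $\{0\in\cC\}$ we have
\begin{align*}
P_{2t}(0,0)={}&\frac2\theta\sum_yk^L_t(y)P_t(0,y)-\frac1{\theta^2}\sum_y\chi_yk^L_t(y)^2\\
&+\sum_y\Bigl(P_t(0,y)-\frac{\chi_y}\theta k^L_t(y)\Bigr)^2.
\end{align*}
The last sum is $\cO(L^{-d-2+C\eps})$ by Lemma \ref{lem:torus}. Multiply by $w_0$, take expectations, and insert \eqref{eq:lin} and \eqref{eq:quad}.
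\end{proof}

\begin{cor}\label{cor:return}
Let $Q(t)=\E[w_0P^\infty_t(0,0)]$. For every $\eps>0$ and $t\ge1$,
\[
Q(t)=\frac{\bar w}\theta\,k_t(0)+O(t^{-d/2-1+\eps}).
\]
\end{cor}
\begin{proof}
For large $t$ choose $L$ with $2t_0\le t\le4t_0$. Then $k^L_t(0)=k_t(0)+O(L^{-K})$. Apply Proposition \ref{prop:return} at time $t/2$ together with \eqref{eq:short}, and rename $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
For $x,y\in\cC$ put
\[
G_L(x,y)=\cE(\delta_x-\un,\delta_y-\un)=\int_0^\infty\Bigl(P_t(x,y)-\frac1{|\cC|}\Bigr)dt.
\]
By \eqref{eq:axis} with $\nu=\un$, Proposition \ref{prop:energy}(a) and translation invariance,
\[
\E H_L=n\,\E[w_0G_L(0,0)]+O(L^\eps).
\]
The variable $V-\bar w|\cC|/\theta$ is $\cO(\sqrt n)$ and has mean $O(L^{-K})$. With \eqref{eq:vol} this gives
\[
\E\frac{w_0}{|\cC|}=\frac1n\,\E\frac V{|\cC|}=\frac{\bar w}{\theta n}+O(n^{-2}).
\]
Since $t_1n^{-2}\le L^{-d+\eps}$, the last part of Lemma \ref{lem:torus} shows that
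\[
\E[w_0G_L(0,0)]=\int_0^{t_1}\Bigl(\E[w_0P_t(0,0)]-\frac{\bar w}{\theta n}\Bigr)dt+O(L^{-d+\eps}).
\]
We compare the integrand with
\[
I_L(t)=Q(t)+\frac{\bar w}\theta\Bigl(k^L_t(0)-k_t(0)-\frac1n\Bigr).
\]
On $(0,2t_0]$ the two differ by $O(L^{-K})$, by \eqref{eq:short}. On $[2t_0,t_1]$ they differ by $O(L^{-d-2+C\eps})$, by Proposition \ref{prop:return} and Corollary \ref{cor:return}. That corollary and \eqref{eq:poisson} also give $\int_{t_1}^\infty|I_L|=O(L^{-d+C\eps})$. Therefore
\[
\E H_L=n\int_0^\infty I_L(t)\,dt+O(L^{C\eps}).
\]

Let $d\ge3$. With $u=4\pi Dt/L^2$ we have $k^L_t(0)=\vartheta(u)^d/n$ and $k_t(0)=u^{-d/2}/n$. So $n\int I_L=\mu_L$ with $\kappa=\int_0^\infty Q(t)\,dt$. This is the stated value, because $\int_0^\infty P^\infty_t(0,0)\,dt=R(0\leftrightarrow\infty)$ on $\{0\in\cC_\infty\}$.

For $d=2$, write $\int_0^\infty I_L$ as
\begin{multline*}
\frac{\bar w}\theta\int_1^{L^2}k_t(0)\,dt+\int_0^\infty\Bigl(Q(t)-\frac{\bar w}\theta k_t(0)\1_{\{t>1\}}\Bigr)dt\\
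+\frac{\bar w}\theta\int_0^\infty\Bigl(k^L_t(0)-k_t(0)\1_{\{t\le L^2\}}-\frac1{L^2}\Bigr)dt.
\end{multline*}
The first term is $\frac{\bar w}{2\pi\bar a}\log L$. The second converges by Corollary \ref{cor:return}. The third converges, and by scaling it does not depend on $L$. We define $\kappa$ as the sum of the last two terms. As $\eps$ is arbitrary, the proof is complete.
\end{proof}

\section{Computing the variance}
We realize all tori on one probability space. For $x\in(-L/2,L/2]^d$, give each edge $(x,x+\mathbf e_i)$ of $\T$ its state in $\Z^d$. This is a coupling at $0$. Fix $e=(0,\mathbf e_1)$.

\begin{prop}\label{prop:limit}
As $L\to\infty$, $\Delta_eH_L/\ell$ converges in $L^2(\P)$ to a random variable $A^\infty$ with $\P(A^\infty>0)>0$.
\end{prop}

\begin{proof}
By \eqref{eq:first} and Proposition \ref{prop:diff}, it suffices to prove that $A_e/\ell$ converges in probability to such a variable. With probability tending to one, the case to which $e$ belongs, the function $\beta$ and the number $r_e$ agree with their analogues for $\cC_\infty$. We treat the other ingredients of \eqref{eq:A} under $\P$. Convergence in probability persists when $e$ is forced to be closed.

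Integrate Lemma \ref{lem:torus} with $\eps$ small, and use \eqref{eq:vol} for $t\le t_1$. For $1\le\tau\le t_0$ we get
\begin{equation}\label{eq:tail}
\chi_x\chi_y\int_\tau^\infty\Bigl[P_t(x,y)-\frac1{|\cC|}-\frac1\theta\Bigl(k^L_t(y-x)-\frac1n\Bigr)\Bigr]dt=\cO(\tau^{-4/9}).
\end{equation}

\smallskip\noindent\emph{The case $d\ge3$.}
By \eqref{eq:poisson}, $|k^L_t-1/n|\le Ct^{-d/2}$, which is integrable at infinity. Use \eqref{eq:short} on $[0,\tau]$ and \eqref{eq:tail} on $[\tau,\infty)$. Letting $L\to\infty$ and then $\tau\to\infty$, we find
\[
G_L(x,y)\to G(x,y):=\int_0^\infty P^\infty_t(x,y)\,dt
\]
in probability on $\{x,y\in\cC_\infty\}$. Since $\cE(\pi-\un)\to0$, it follows that $\Gamma_x\to G(x,x)$ for $x\in\cC_\infty$. If also $e^\pm\in\cC_\infty$, then $g_e(x)\to G(x,e^+)-G(x,e^-)$. Hence $Y(e,e)=g_e(e^+)-g_e(e^-)$ converges on this event. So does $M(e,e)$, because its terms are $\cO(\br x^{2-2d})$, which is summable.

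Thus $A_e$ converges, and $A^\infty$ is given by \eqref{eq:A} with these limits inserted. If $e$ is pendant, which has positive probability, then $A^\infty\ge r_e\ge1$.

\smallskip\noindent\emph{The case $d=2$.}
Taking $\tau=1$ in \eqref{eq:tail} gives $G_L(x,x)=\frac{\log L}{2\pi\bar a}+\cO(1)$ on $\{x\in\cC\}$. Hence $\Gamma_x/\log L\to1/(2\pi\bar a)$ for $x\in\cC_\infty$.

For the remaining terms we work on the event $\mathcal I=\{e^\pm\in\cC_\infty\}$. Proposition \ref{prop:energy} gives $g_e(e^\pm)^2/\log L\to0$. By Rayleigh monotonicity, $Y(e,e)$ lies between the wired and the free resistance from $e^-$ to $e^+$ in any fixed box. As $\cC_\infty$ is recurrent, these have a common limit $R_e$ when the box grows. So $Y(e,e)\to R_e$.

It remains to treat $M(e,e)$. Let $\zeta=\Phi(e^+)-\Phi(e^-)$, with $\Phi$ as in Theorem \ref{thm:AD}. We claim that for any sequence $x=x_L$ with $|x|\to\infty$ and $|x|/L\to0$,
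\begin{equation}\label{eq:dipole}
\chi_x\,|x|\,\Bigl|g_e(x)-\frac{x\cdot\zeta}{2\pi\bar a|x|^2}\Bigr|\to0\quad\text{in probability on }\mathcal I.
\end{equation}

Let $\mathbf G$ be the mean-zero Green's function of $\R^2/\Z^2$. It is smooth away from $0$, and $\mathbf G(u)+\frac1{2\pi}\log|u|$ is smooth near $0$. Moreover $\int_0^\infty(k^L_t(y)-1/n)\,dt=\mathbf G(y/L)/D$. For $y\ne y'$, use \eqref{eq:tail} with $\tau=|y-y'|^{3/2}$, and use \eqref{eq:exit} and \eqref{eq:vol} for smaller times. This gives
\begin{equation}\label{eq:green}
\chi_y\chi_{y'}\bigl[G_L(y,y')-\bar a^{-1}\mathbf G((y-y')/L)\bigr]=\cO(|y-y'|^{-2/3}).
\end{equation}
In particular, the maximum of these errors over all pairs with $|y-y'|\ge L/8$ is $\cO(L^{-1/2})$.

Let $x\in\cC$, let $z$ be a vertex of $\T$ farthest from $0$, and put
\[
h=G_L(x,\cdot)-G_L([z],\cdot),\qquad R=|x|^{3/4},\qquad \lambda=\frac x{2\pi\bar a|x|^2}.
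\]
With probability tending to one, $X_e\le R$ and $h$ is harmonic in $\cC\cap B_R(0)=\cC_\infty\cap B_R(0)$. Insert \eqref{eq:green} into $h$ and expand the logarithm to first order on $B_R(0)$. The Taylor remainder is $O(R^2/|x|^2)=O(|x|^{-1/2})$, and the smooth parts vary by $O(R/L)$. Hence
\[
\osc_R(h-\lambda\cdot\Phi)\le\cO\bigl(|x|^{-1/2}+R/L\bigr)+|\lambda|\osc_R(\Phi-\mathrm{id}).
\]
The right side is $o(R/|x|)$ in probability. So \eqref{eq:lip} gives $\nabla h(e)=\lambda\cdot\zeta+o(1/|x|)$ in probability. On the other hand $\nabla h(e)=g_e(x)-g_e(z)$, and $g_e(z)=\cO(1/L)$. This proves \eqref{eq:dipole}.

Restrict further to $\{|\zeta|\le S\}$ for a constant $S$. By Proposition \ref{prop:energy}(c), \eqref{eq:dipole} then holds in every $L^q(\P)$. As the sequence was arbitrary, it holds uniformly for $\log L\le|x|\le L/\log L$. The other vertices contribute $\cO(\log\log L)$ to $M(e,e)$. By Lemma \ref{lem:geo}(c), applied to each matrix entry,
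\[
\sum_{\log L\le|x|\le L/\log L}w_x\,\frac{xx^{\mathsf T}}{|x|^4}=\pi\bar w\log L\cdot\mathrm{Id}+\cO(\log\log L).
\]
Since $S$ is arbitrary, $M(e,e)/\log L\to\bar w|\zeta|^2/(4\pi\bar a^2)$ in probability on $\mathcal I$. Altogether, with $\zeta$ and $R_e$ evaluated when $e$ is closed,
\[
A^\infty=\frac{|\beta|}{2\pi\bar a}-\1_{\{e\text{ inner}\}}\,\frac{\bar w\,|\zeta|^2}{4\pi\bar a^2(1+R_e)}.
\]
Again this is positive when $e$ is pendant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
The products $\prod_{f\in S}(\omega_f-p)/\sqrt{p(1-p)}$, over finite edge sets $S$, form an orthonormal basis of $L^2(\P)$. Denote the coefficients of $F$ by $\hat F(S)$, and put
\[
\|F\|_*^2=\sum_S\frac{\hat F(S)^2}{1+|S|}.
\]
This is a norm, and $\|F\|_*\le\|F\|_2$. Sharing each term of $\Var F=\sum_{S\neq\emptyset}\hat F(S)^2$ equally among the edges of $S$ gives
\begin{equation}\label{eq:var}
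\Var F=p(1-p)\sum_f\|\Delta_fF\|_*^2.
\end{equation}
The automorphisms of $\T$ preserve $H_L$ and act transitively on the $dn$ edges. So Proposition \ref{prop:limit} yields
\[
\frac{\Var H_L}{n\ell^2}=dp(1-p)\Bigl\|\frac{\Delta_eH_L}\ell\Bigr\|_*^2\longrightarrow dp(1-p)\|A^\infty\|_*^2=:\sigma^2.
\]
The limit is positive because $A^\infty\ne0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
We use the following consequence of a normal approximation bound of Eichelsbacher, Redno\ss, Th\"ale and Zheng.

\begin{lem}\label{lem:stein}
Let $F$ be a non-constant function of $m$ independent $\mathrm{Ber}(p)$ variables. Put $\alpha=\max_e\|\Delta_eF\|_4$ and $\alpha'=\max_f\sum_{e\ne f}\|\Delta_f\Delta_eF\|_4$. Then
\[
\sup_z\Bigl|\P\Bigl(\frac{F-\E F}{\sqrt{\Var F}}\le z\Bigr)-\P(N\le z)\Bigr|\le C_p\,\frac{\sqrt m\,\alpha(\alpha+\alpha')}{\Var F}.
\]
\end{lem}

\begin{proof}
We may assume that $\E F=0$ and $\Var F=1$. Let $\mathsf N_t$ be the semigroup that resamples each variable at rate one, and put
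\[
F_e=\int_0^\infty e^{-t}\mathsf N_t\Delta_eF\,dt,\qquad \Sigma=p(1-p)\sum_eF_e\,\Delta_eF.
\]
By \cite[Theorem 3.1(3) and Lemma 2.2]{ERTZ}, the left side of the claim is at most
\[
\E|1-\Sigma|+C_p\Bigl(m\sum_e\E(\Delta_eF)^4\Bigr)^{1/2}.
\]
The second term is at most $C_pm\alpha^2$ by the trivial bound, which is too crude here. We therefore use instead the form \cite[Theorem 3.1(2)]{ERTZ}, in which the second term is replaced by $2\|\delta(u)\|_1$. Here $u_e=\sqrt{p(1-p)}\,|F_e|\,\Delta_eF$, and $\delta$ is the adjoint of $(\sqrt{p(1-p)}\,\Delta_e)_e$. As $u_e$ does not depend on $\omega_e$,
\[
\delta(u)=\sum_e(\omega_e-p)\,|F_e|\,\Delta_eF.
\]
This variable has mean zero, and $\E\Sigma=1$ by \eqref{eq:var}.

The operator $\mathsf N_t$ is a contraction on $L^4$, and $\Delta_f\mathsf N_t=e^{-t}\mathsf N_t\Delta_f$. Hence $\|F_e\|_4\le\alpha$ and
\[
\bigl\|\Delta_f|F_e|\bigr\|_4\le\|\Delta_fF_e\|_4\le\|\Delta_f\Delta_eF\|_4.
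\]
We have the product rule $\Delta_f(XY)=X|_{\omega_f=1}\Delta_fY+Y|_{\omega_f=0}\Delta_fX$, and fixing $\omega_f$ multiplies $L^4$ norms by at most $C_p$. Therefore
\[
\|\Delta_f\Sigma\|_2\le C_p\alpha\alpha',\qquad \|\Delta_f\delta(u)\|_2\le C_p\alpha(\alpha+\alpha').
\]
By \eqref{eq:var}, both $\Var\Sigma$ and $\Var\delta(u)$ are at most $C_pm\alpha^2(\alpha+\alpha')^2$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(c) and Theorem \ref{thm:main}]
Apply Lemma \ref{lem:stein} to $H_L$, with $m=dn$. Since $\sum_e\br{e-f}^{2-2d}\le C\ell$, Proposition \ref{prop:diff} gives $\alpha\le C\ell$ and $\alpha'\le C\ell^2$. By part (b) the resulting bound is $O(\ell n^{-1/2})$. This proves (c).

In particular $(H_L-\E H_L)/\sqrt{\Var H_L}$ converges in distribution to $N$. By part (a), $\E H_L-\mu_L=o(L^{d/2})$. Theorem \ref{thm:main} now follows from part (b) and Slutsky's theorem.
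\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dim}]
Compare $L^2$ with $L^{d/2}$ in Theorem \ref{thm:main}. Only the signs of $\mathfrak m_3$ and $\mathfrak m_4$ remain to be checked. The identity $\vartheta(1/u)=\sqrt u\,\vartheta(u)$ gives
\[
4\pi\,\mathfrak m_d=\int_1^\infty\bigl(\vartheta(u)^d-1\bigr)\bigl(1+u^{d/2-2}\bigr)du-1-\frac2{d-2}.
\]
For $d\le4$ and $u\ge1$ we have $\vartheta(u)^d-1\le10e^{-\pi u}$. So the integral is at most $20e^{-\pi}/\pi<1$, and $\mathfrak m_d<0$.
\end{proof}

\appendix
\section{Auxiliary results on percolation}
We use three standard facts about supercritical percolation on $\Z^d$; see \cite[Chapters 7 and 8]{Gri} and \cite{AP}. Write $C(x)$ for the cluster of $x$.
\begin{enumerate}
\item[(P1)] $\P(t\le|C(0)|<\infty)=O(t^{-K})$.
\item[(P2)] $\P(\cC_\infty\cap B_t(0)=\emptyset)=O(t^{-K})$.
\item[(P3)] For $t\ge C|x-y|$, the probability that $x,y\in\cC_\infty$ and their distance in $\cC_\infty$ exceeds $t$ is $O(t^{-K})$.
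\end{enumerate}
In \cite{AP}, (P3) is stated for $t$ a constant multiple of $|x-y|$. The general case follows by passing through a point of $\cC_\infty$ at distance about $ct$ from $x$, which is supplied by (P2).

\begin{proof}[Proof of Lemma \ref{lem:geo}]
(a) Call a vertex \emph{big} if its cluster has more than $\sqrt L$ vertices. In a coupling at $z$, a vertex of $B_{L/4}(z)$ is big in $\T$ if and only if it is big in $\Z^d$. By (P1), outside a negligible event this is equivalent to lying in $\cC_\infty$.

Now use (P2), (P3) and a union bound over $z$. Outside a negligible event, every vertex of $\T$ is within distance $\sqrt L$ of a big vertex, and any two big vertices within distance $3\sqrt L$ are connected. Following a lattice path shows that all big vertices are connected. They therefore form $\cC$.

(b) On $\Z^d$, the bounds on the cluster size and on $|x-[x]|$ are (P1) and (P2). If $|\Lambda_e|>t$, then either one of $[e^\pm]$ lies outside $B_{ct}(e)$, or the event in (P3) occurs for some pair of vertices in that cube. So $|\Lambda_e|=\cO(1)$. Part (a) transfers all three bounds to $\T$.

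(c) On $\Z^d$ write $1-\chi_x=\sum_{j\ge1}\1_{\{|C(x)|=j\}}$. The $j$th indicator depends only on the edges in $B_j(x)$. Split the vertices into $O(j^d)$ classes in each of which these cubes are disjoint. The Marcinkiewicz--Zygmund inequality within each class gives, for $q\ge2$,
\begin{multline*}
\Bigl\|\sum_xc_x\bigl(\1_{\{|C(x)|=j\}}-\P(|C(0)|=j)\bigr)\Bigr\|_q\\
\le C_q\,j^d\,\P(|C(0)|=j)^{1/q}\Bigl(\sum_x|c_x|^2\Bigr)^{1/2}.
\end{multline*}
This is summable in $j$ by (P1). The same argument applies to $w_x=\deg(x)-\sum_j\deg(x)\1_{\{|C(x)|=j\}}$. On $\T$, outside a negligible event, these expansions hold with $j\le\sqrt L$. Their terms have the same laws as on $\Z^d$, and the omitted means total $O(L^{-K})$. So the argument applies again.

(d) We may assume that $|x-y|$ is large. Let $j=|x-y|/(4\sqrt d)$. In $w_x$ and $\chi_y$, replace membership in $\cC$ by the event that the cluster has more than $j$ vertices. The new variables are independent. By (b) and (c), they differ from the old ones with probability $O(j^{-K})$.
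\end{proof}

\end{document}
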